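# The Mixing Time of the Andersen Thermostat Depends on the Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract**

E and Li proved that the $N$-particle Andersen thermostat on a torus, discretized by either the forward Euler or the velocity Verlet scheme, mixes in time $O(\nu^{-2N})$ uniformly in the small time step, where $\nu$ is the collision frequency. We ask how far the exponent can be lowered if this uniformity is kept. For forward Euler it cannot be lowered below $N$. We give an explicit $N$-body trigonometric potential whose mixing time is at least $\nu^{-N}$, up to logarithms, when the time step tends to zero slowly with $\nu$. The same lower bound holds for Heun's second-order scheme. For velocity Verlet and every smooth periodic potential, we prove that the mixing time is $\nu^{-1-o(1)}$ as $\nu\to0$, uniformly in the small time step. The exact exponent for forward Euler, which lies between $N$ and $2N$, is left open.

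## 1 Introduction

### 1.1 Discrete-Time Andersen Processes

Consider $N$ particles of unit mass in dimension $d$, and put $n=dN$. The phase space is $\Gamma=\mathbb D\times\mathbb R^n$, where $\mathbb D=\mathbb R^n/\mathbb Z^n$. The potential $\Phi$ belongs to $C^\infty(\mathbb D)$, the force is $F=-\nabla\Phi$, and the energy is $H=\frac12|v|^2+\Phi(q)$. We write $\mu_G\propto e^{-\beta H}dq\,dv$ for the Gibbs measure.

We compare three maps $T:(q,v)\mapsto(q',v')$ with time step $h$:

$$
\begin{aligned}
&\text{forward Euler:}&&q'=q+hv,&&v'=v+hF(q);\\
&\text{Heun:}&&q'=q+hv+\tfrac{h^2}2F(q),&&v'=v+\tfrac h2\big(F(q)+F(q+hv)\big);\\
&\text{velocity Verlet:}&&q'=q+hv+\tfrac{h^2}2F(q),&&v'=v+\tfrac h2\big(F(q)+F(q')\big).
\end{aligned}
$$

The last two have the same order, but only Verlet is symplectic.

**DEFINITION 1.1** (Andersen Process [1, 6]) Let $0<\nu\le1$ and $\lambda=\nu h$. One step of the process applies $T$ and then, with probability $\lambda$, performs a *collision*. In a collision, a uniformly chosen particle receives a new velocity with law $\mathcal N(0,\beta^{-1}I_d)$. All random choices are independent.

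Let $Q$ be the transition kernel, and define

$$
\Delta(k)=\sup_{x,x'\in\Gamma}\|Q^k(x,\cdot)-Q^k(x',\cdot)\|_{TV},\qquad t_{\rm mix}=h\min\{k:\Delta(k)\le\tfrac12\}.
$$

**DEFINITION 1.2** An exponent $\alpha>0$ is *admissible* for a given scheme and potential if $t_{\rm mix}\le C\nu^{-\alpha}$ for all sufficiently small $\nu$ and $h$, with $C$ independent of both.

Equivalently, there is an invariant measure $\mu$ such that

$$
\sup_x\|Q^k(x,\cdot)-\mu\|_{TV}\le C\exp(-\kappa\nu^\alpha kh),
$$

with $C$ and $\kappa$ independent of $\nu$ and $h$. E and Li [6, Theorems 3.6 and 4.3] proved that $2N$ is admissible for both forward Euler and velocity Verlet. They observed that the symplectic structure appears to matter little for their results.

### 1.2 Outline of the Paper

We show that the optimal exponents of these two schemes are different.

Section 2 constructs, for every $d\ge1$ and $N\ge2$, a potential for which **no exponent below $N$ is admissible for forward Euler or for Heun** (Theorem 2.4). The potential and the initial state are independent of $h$ and $\nu$. The numerical error drives the system into a state of fast collective motion, and it also repairs the damage that collisions do to this state. The direction of motion can be lost only through $N$ collisions in quick succession or through an exceptionally large new velocity. The lower bound concerns the regime $\nu\ll h^3$.

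Section 3 proves that **every exponent above $1$ is admissible for velocity Verlet, for every smooth potential**, and that no exponent below $1$ is (Theorem 3.6). No relation between $h$ and $\nu$ is imposed. In particular, the time between collisions may be far longer than the times covered by backward error analysis.

Section 4 gives the corresponding comparison for the error in the invariant measure.

Earlier improvements of the exponent concern the exact dynamics. Li [11] obtained a rate linear in $\nu$ for one particle in one dimension and for free streaming. Bou-Rabee and Eberle [5] proved Wasserstein bounds for weakly anharmonic or weakly interacting systems. We know of no earlier lower bound whose exponent grows with $N$, and of no improvement of the uniform exponent $2N$ for Verlet with a general potential.

Spurious attractors of numerical schemes are classical [14]. Fast traveling "ghost modes" of discretized Langevin dynamics were studied in [8]. The work closest in spirit to Section 2 is that of Bou-Rabee [4], who uses attracting cycles of the noise-free scheme to bound the mixing time of Langevin splittings from below in terms of the condition number. The bias of Langevin splittings at small friction is discussed in [10].

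Section 3 borrows four ideas: Lochak's periodic averaging [12], the submersion arguments used for randomly switched flows [2, 3], the entropy difference lemma [7, Lemma 2.1], and Nash's logarithmic functional [13]. We prove the versions that we need.

### 1.3 Notation and Elementary Facts

We use $\|\rho-\rho'\|_{TV}=\sup_A|\rho(A)-\rho'(A)|$. Positive constants $c,C$ may change from line to line. They depend only on $d,N,\beta,\Phi$, unless a further dependence is indicated.

Kernels act on functions from the left and on measures from the right; thus $\rho T$ is the image of $\rho$ under $T$. We identify an absolutely continuous measure with its density. The kernel of a collision of particle $i$ is $\mathcal A_i$, and $\mathcal A=N^{-1}\sum_i\mathcal A_i$. Hence

$$
Qu=\big((1-\lambda)u+\lambda\mathcal Au\big)\circ T.\tag{1.1}
$$

The function $\Delta$ is nonincreasing and submultiplicative. If $t_{\rm mix}<\infty$, there is a unique invariant probability measure $\mu$, and

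$$
\sum_{k\ge0}\Delta(k)\le 2t_{\rm mix}/h.\tag{1.2}
$$

A *flight* is an orbit segment of $T$ without collisions.

## 2 Forward Euler and Heun Approximations

### 2.1 The Potential and Its Averaged Drift

Let $N\ge2$. Collect the first coordinates of the positions and velocities into

$$
y=2\pi(q_1^1,\dots,q_N^1),\qquad p=2\pi h(v_1^1,\dots,v_N^1).
$$

With $\mathbf 1=(1,\dots,1)$ and $m_j=e_j+\mathbf 1\in\mathbb Z^N$, define

$$
\Phi_*(q)=\frac1{4\pi^2}\sum_{j=1}^N\cos(m_j\cdot y)=\frac1{4\pi^2}\sum_{j=1}^N\cos 2\pi\big(q_j^1+q_1^1+\dots+q_N^1\big).\tag{2.1}
$$

This potential is even and symmetric under permutations of the particles. The vectors $m_j$ are linearly independent.

Put $\varepsilon=h^2$ and $f(y)=\sum_jm_j\sin(m_j\cdot y)$. The variables $(y,p)$ evolve independently of the other coordinates, according to

$$
y'=y+p+\varepsilon af(y),\qquad p'=p+\varepsilon\big[(1-a)f(y)+af(y+p)\big].\tag{2.2}
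$$

Here $a=0$ for forward Euler and $a=\frac12$ for Heun. Set

$$
b=\frac\pi{N+1},\qquad p_*=b\mathbf 1,\qquad W(p)=|p-p_*|^2,\qquad W_*=\frac{\pi^2}{N+3}.
$$

Since $m_j\cdot p_*=\pi$ and $|m_j|^2=N+3$,

$$
W(p)<W_*\quad\Longrightarrow\quad 0<m_j\cdot p<2\pi\ \text{ for all }j\quad\Longrightarrow\quad\mathbf 1\cdot p>0.\tag{2.3}
$$

The vectors $m_j$ were chosen so that

$$
W_*=\Big(N-1+\frac4{N+3}\Big)b^2>(N-1)b^2.\tag{2.4}
$$

Thus one can set any $N-1$ coordinates of $p_*$ to zero without leaving the ball $\{W<W_*\}$. We now show that flights return toward the center of this ball.

For a complex function $G$ on $(0,2\pi)$ and $W(p)<W_*$, write

$$
f_G(y,p)=\sum_jm_j\operatorname{Im}\big(G(m_j\cdot p)e^{\mathrm i\,m_j\cdot y}\big).
$$

The functions

$$
P(\theta)=a+\frac1{e^{\mathrm i\theta}-1},\qquad Y(\theta)=\frac{P(\theta)+a}{e^{\mathrm i\theta}-1}
$$

satisfy

$$
\begin{aligned}
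f_P(y+p,p)-f_P(y,p)&=(1-a)f(y)+af(y+p),\\
f_Y(y+p,p)-f_Y(y,p)&=f_P(y,p)+af(y).
\end{aligned}\tag{2.5}
$$

On a compact subset of $\{W<W_*\}$, and for small $\varepsilon$, introduce coordinates by

$$
y=\hat y+\varepsilon f_Y(\hat y,\hat p),\qquad p=\hat p+\varepsilon f_P(\hat y,\hat p).
$$

Substitute these into (2.2) and use (2.5). The terms of order $\varepsilon$ cancel, leaving

$$
\hat y'=\hat y+\hat p+O(\varepsilon^2),\qquad\hat p'=\hat p+\varepsilon^2Z(\hat y,\hat p)+O(\varepsilon^3),\tag{2.6}
$$

where

$$
Z(y,p)=(1-a)Df(y)f_Y(y,p)+aDf(y+p)(f_Y+f_P)(y,p).
$$

The next lemma holds at every point, including the resonances between different $m_j$.

**LEMMA 2.1** *If $0<W(p)<W_*$, then for every $y$,*

$$
\lim_{k\to\infty}\frac1k\sum_{l<k}2(p-p_*)\cdot Z(y+lp,p)<0.
$$

PROOF: Use (2.5) in the second term of $Z$, and shift that term by one step. We find that $Z$ has the same time average as $Df(y)f_M(y,p)$, where $M(\theta)=Y(\theta)-a^2e^{-\mathrm i\theta}$. Since $(e^{\mathrm i\theta}-1)^{-1}=-\frac12-\frac{\mathrm i}2\cot\frac\theta2$,

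$$
\operatorname{Im}M(\theta)=\big(\tfrac12-a\big)\cot\tfrac\theta2+a^2\sin\theta>0\qquad(0<\theta<\pi).\tag{2.7}
$$

Write $z_j=m_j\cdot y$ and $\theta_j=m_j\cdot p$. We must average

$$
2\sum_{i,j}(\theta_i-\pi)(m_i\cdot m_j)\cos z_i\,\operatorname{Im}\big(M(\theta_j)e^{\mathrm iz_j}\big)
$$

along the rotation $z_j\mapsto z_j+\theta_j$.

Because $M(2\pi-\theta)=\overline{M(\theta)}$, this expression is unchanged when any triple $(m_j,z_j,\theta_j)$ is replaced by $(-m_j,-z_j,2\pi-\theta_j)$. The replacement is compatible with the rotation. We may therefore assume that all $\theta_j\in(0,\pi]$.

Terms with $\theta_i=\pi$ vanish. In every other term $0<\theta_i+\theta_j<2\pi$, so the average is zero unless $\theta_i=\theta_j$. The limit is therefore

$$
-\sum_{\theta<\pi}(\pi-\theta)\operatorname{Im}M(\theta)\,\Big|\sum_{j:\,\theta_j=\theta}m_je^{\mathrm iz_j}\Big|^2,
$$

where $\theta$ runs over the distinct values of the $\theta_j$. The outer sum is nonempty because $p\ne p_*$. Its terms are positive by (2.7) and the linear independence of the $m_j$. □

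### 2.2 Long Flights

**LEMMA 2.2** *Fix $w,\delta>0$ with $w+2\delta<W_*$. There is $C=C(w,\delta)$ such that, for all sufficiently small $h$, every orbit of (2.2) with $W(p_0)\le w$ satisfies*

$$
W(p_k)\le W(p_0)+\delta\quad(k\ge0),\qquad W(p_k)\le\delta\quad(k\ge Ch^{-4}).
$$

PROOF: Write $\hat W=W(\hat p)$, and use (2.6) on $\{\hat W\le w+2\delta\}$. Let $\mathcal K$ be the compact set $\{\delta/2\le\hat W\le w+\delta\}$.

By Lemma 2.1, each point of $\mathcal K$ has an integer $j$ with

$$
\sum_{l<j}2(\hat p-p_*)\cdot Z(\hat y+l\hat p,\hat p)<-2.
$$

For fixed $j$ this is an open condition, so by compactness we can take $j\le J$, with $J$ independent of $h$. By (2.6), these $j$ steps decrease $\hat W$ by at least $\varepsilon^2$ when $\varepsilon$ is small.

Divide the orbit into blocks. From a point of $\mathcal K$, take the $j$ steps just described. From a point with $\hat W<\delta/2$, take one step. Within a block, $\hat W$ changes by $O(\varepsilon^2)$. Induction over the blocks gives

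$$
\hat W_k\le\max(\hat W_0,\delta/2)+O(\varepsilon^2)
$$

uniformly in $k$. Moreover, the orbit reaches $\{\hat W<\delta/2\}$ within $O(\varepsilon^{-2})$ steps, and from then on $\hat W\le\delta/2+O(\varepsilon^2)$. Since $W=\hat W+O(\varepsilon)$, both assertions follow. □

Velocities near $p_*$ are of order $1/h$. They are nevertheless reached from a fixed initial state. Let $x_*$ be the state with $q=0$ and $v_i=(V,0,\dots,0)$ for every $i$.

**LEMMA 2.3** *There is a constant $V$ such that, for all sufficiently small $h$, the flight from $x_*$ reaches $\{W\le(N-1)b^2\}$ within $Ch^{-4}|\log h|$ steps. Up to that time, $\mathbf 1\cdot p>0$.*

PROOF: By symmetry, the orbit has the form $y=z\mathbf 1/(N+1)$, $p=\theta\mathbf 1/(N+1)$. With $\tilde\varepsilon=(N+1)^2h^2$, we have $\theta_0=2\pi V\sqrt{\tilde\varepsilon}$ and

$$
z'=z+\theta+\tilde\varepsilon a\sin z,\qquad\theta'=\theta+\tilde\varepsilon s,\qquad s=(1-a)\sin z+a\sin(z+\theta).
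$$

The function

$$
g(z,\theta)=\tfrac\theta2\cot\tfrac\theta2\,\cos z+\big(\tfrac12-a\big)\theta\sin z
$$

is smooth for $|\theta|<2\pi$ and satisfies $g(z+\theta,\theta)-g(z,\theta)=-\theta s$. Thus $E=\frac12\theta^2+\tilde\varepsilon g$ obeys $E'-E=\tilde\varepsilon^2U+O(\tilde\varepsilon^3)$, uniformly for $0\le\theta\le2$, where

$$
U=\tfrac12s^2+s\,g_\theta(z+\theta,\theta)+a\sin z\;g_z(z+\theta,\theta).
$$

Write $U=U_0(\theta)+\operatorname{Re}(U_2(\theta)e^{2\mathrm iz})$. Averaging in $z$ gives

$$
U_0=\tfrac\theta4\cot\tfrac\theta2\quad(a=0),\qquad U_0=\tfrac\theta8\sin\theta\quad(a=\tfrac12).
$$

Also $U(z,0)=(1-2a)\sin^2z$, so $U_2(0)=0$ when $a=\frac12$. In both cases the function $B=U_2/(e^{2\mathrm i\theta}-1)$ satisfies

$$
1+|B|+|B'|\le CU_0/\theta^2\qquad(0<\theta\le2).
$$

Put $\hat E=E-\tilde\varepsilon^2\operatorname{Re}(B(\theta)e^{2\mathrm iz})$. For $\theta_0/2\le\theta\le\pi/2$ and $V$ large,

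$$
\hat E'-\hat E=\tilde\varepsilon^2U_0(\theta)\big(1+O(\tilde\varepsilon/\theta^2)\big)\ge c\tilde\varepsilon^2\theta^2.
$$

Furthermore, $\hat E=\frac12\theta^2(1+O(V^{-2}))$ for $\theta_0/4\le\theta\le2$.

It follows by induction that, until $\theta$ exceeds $\pi/2$, it stays above $\theta_0/2$ and each step multiplies $\hat E$ by at least $1+c\tilde\varepsilon^2$. Hence $\theta$ enters $[\pi/2,2]$ within $Ch^{-4}|\log h|$ steps. At that time

$$
W=\frac{N(\pi-\theta)^2}{(N+1)^2}\le\frac{Nb^2}4\le(N-1)b^2.\qquad\square
$$

### 2.3 The Lower Bound

**THEOREM 2.4** *Let $d\ge1$, $N\ge2$ and $\beta>0$. Consider the forward Euler or Heun Andersen process with the potential (2.1). Start it at $x_*$, or at any state with $W\le(N-1)b^2$. For all sufficiently small $h$, all $0<\nu\le1$ and all $k$,*

$$
\mathbf P\Big(\sum_iv_i^1\le0\text{ at some step}\le k\Big)\le\frac{C\nu|\log h|}{h^3}+C\nu kh\Big[\Big(\frac\nu{h^3}\Big)^{N-1}+e^{-c/h^2}\Big].\tag{2.8}
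$$

*Consequently, if $\nu\le ch^3/|\log h|$, then*

$$
t_{\rm mix}\ge\frac c\nu\min\Big\{\Big(\frac{h^3}\nu\Big)^{N-1},\ e^{c/h^2}\Big\}.\tag{2.9}
$$

*In particular, for $h=(C_0|\log\nu|)^{-1/2}$, with $C_0$ a large constant and $\nu$ small,*

$$
t_{\rm mix}\ge c\,\nu^{-N}|\log\nu|^{-3(N-1)/2}.
$$

*No exponent $\alpha<N$ is admissible.*

PROOF: By (2.4), we can fix $\delta>0$ so small that

$$
w:=(N-1)(b+\delta)^2+N\delta\qquad\text{satisfies}\qquad w+2\delta<W_*.
$$

Let $L=\lceil Ch^{-4}\rceil$ be the recovery time in Lemma 2.2. Group the collisions into *clusters*, which are maximal runs in which successive collisions are at most $L$ steps apart. Call a collision of particle $i$ *mild* if the new value of $p_i$ has modulus at most $\delta$. A collision fails to be mild with probability at most $2e^{-c/h^2}$.

Consider the following three events.

1. No collision occurs in the first $Ch^{-4}|\log h|+L$ steps, with $C$ as in Lemma 2.3.
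2. Every collision in the first $k$ steps is mild.
3. Every cluster beginning in the first $k$ steps contains at most $N-1$ collisions.

By a union bound, their complements have probabilities at most

$$
C\nu h^{-3}|\log h|,\qquad 2k\lambda e^{-c/h^2},\qquad k\lambda(\lambda L)^{N-1},
$$

respectively. Note that $\lambda L\le C\nu/h^3$.

Suppose all three events occur. By Lemmas 2.2 and 2.3, $W\le\delta$ just before the first collision. A mild collision raises $W$ by at most $(b+\delta)^2$, and the following flight raises it by at most $\delta$. Thus $W\le w$ throughout the first cluster and the flight after it. That flight lasts more than $L$ steps, so $W\le\delta$ when the next cluster begins.

Repeating this argument and using (2.3), we get $\mathbf 1\cdot p>0$ up to step $k$. This proves (2.8).

Since $\Phi_*$ is even, the process is invariant under $x\mapsto-x$. From $-x_*$, the sum $\sum_iv_i^1$ therefore stays negative with the same probability. Whenever the right side of (2.8) is less than $\frac14$, we obtain $\Delta(k)>\frac12$. This gives (2.9). Finally, choose $C_0$ so that $e^{c/h^2}\ge\nu^{-N}$. □

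## 3 Velocity Verlet Approximation

In this section $T$ is the Verlet map and $\Phi\in C^\infty(\mathbb D)$ is arbitrary. The map $T$ preserves volume and commutes with velocity translations by $h^{-1}\mathbb Z^n$. The process therefore projects to a Markov chain $\bar Q$ on the torus

$$
\bar\Gamma=\mathbb D\times(\mathbb R^n/h^{-1}\mathbb Z^n).
$$

We work on $\bar\Gamma$, with unnormalized Lebesgue measure, and return to $\Gamma$ at the end. Write

$$
\langle v\rangle=\operatorname{dist}(v,h^{-1}\mathbb Z^n),\qquad B_R=\{(q,v)\in\bar\Gamma:\langle v\rangle\le R\}.
$$

Then $|B_R|\le(2R)^n$.

### 3.1 Estimates for Flights

Uniformly on the covering space, $DT^{\pm1}=I+O(h)$ and $D^2T=O(h)$. Hence

$$
\|DT^{\pm k}\|+\|D^2T^k\|\le Ce^{Ckh}.\tag{3.1}
$$

**LEMMA 3.1** *There is $t_0\in(0,\frac14]$ with the following property. Let $h\le t_0/2$, $\ell=\lfloor t_0/h\rfloor$ and $t=\ell h$. The lifted position $q_\ell(q,v)$ after $\ell$ steps satisfies*

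$$
|q_\ell-q-tv|\le C,\qquad\|\partial_vq_\ell-tI\|\le t/2.
$$

*In particular, $v\mapsto q_\ell$ is a diffeomorphism of $\mathbb R^n$ with Jacobian between two positive constants.*

PROOF: We have $q_\ell=q+tv+h^2\sum_{j<\ell}c_j(\ell-j)F(q_j)$, where $c_0=\frac12$ and $c_j=1$ for $j\ge1$. By (3.1), $\partial_vq_\ell=tI+O(t^2)$. Choose $t_0$ small, and note that $t\ge t_0/2$. □

We keep this $\ell$ for the rest of the section. The next estimate is of Nekhoroshev type. It holds for all times and all initial velocities.

**LEMMA 3.2** *For every $\delta>0$ there is $C_\delta$ such that every flight, for every $h\le1$, satisfies*

$$
\langle v_k-v_0\rangle\le C_\delta(1+kh)^\delta\qquad(k\ge0).
$$

PROOF: Fix an integer $M\ge1/\delta$. Constants in this proof may depend on $M$. We claim that, for some $V_0\ge1$,

$$
V_0\le V\le1/h\ \text{ and }\ kh\le V^M\quad\Longrightarrow\quad|v_k-v_0|\le CV.\tag{3.2}
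$$

This suffices. Given $k$, take $V=V_0(1+kh)^{1/M}$. Either (3.2) applies, or $V>1/h$ and $\langle v_k-v_0\rangle\le\sqrt n/h\le\sqrt nV$.

*Step 1: a periodic frame.* In the variable $w=v-\frac h2F(q)$, the scheme reads $w'=w+hF(q)$, $q'=q+hw'$.

Let $\tau_0=h\lceil1/(hV)\rceil\in[1/V,2/V]$. Dirichlet's approximation theorem gives an integer $1\le j\le V^{1/3}$ and a vector $w_*$ such that, with $\tau=j\tau_0$,

$$
\tau w_*\in\mathbb Z^n,\qquad\tau|w_0-w_*|\le\epsilon:=2\sqrt n\,V^{-1/(3n)}.
$$

Put $r=\epsilon/\tau$, so that $V^{1/3}\le r\le2\sqrt nV$. Use the variables $\tilde q_k=q_k-khw_*$ and $p=(w-w_*)/r$. Initially $|p|\le1$. With $J=\tau/h\in\mathbb N$, the scheme becomes

$$
p'=p+\frac\epsilon{Jr^2}F(\tilde q+khw_*),\qquad\tilde q'=\tilde q+\frac\epsilon Jp'.
$$

This recursion is $J$-periodic in $k$. Its period map $\Psi$ is the time-one map of a Hamiltonian $\epsilon K_s$, $0\le s\le1$. On successive intervals of length $1/(2J)$, the function $K_s$ is alternately $2r^{-2}\Phi(\tilde q+khw_*)$ and $|p|^2$.

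Multiply $K_s$ by a fixed smooth cutoff in $p$ that equals $1$ for $|p|\le3$. Then $K_s$ is bounded in every $C^l$, uniformly in all parameters, and

$$
\int_0^1K_s\,ds=\tfrac12|p|^2+O(r^{-2})\qquad(|p|\le3).
$$

*Step 2: averaging.* For each $i\ge0$, we show that $\Psi$ is the time-one map of a Hamiltonian $\epsilon(G+\epsilon^iE_s)$, where $G$ is independent of $s$, and $G$ and $E_s$ are uniformly bounded in every $C^l$. For $i=0$, take $G=0$ and $E_s=K_s$.

Given such a representation, set

$$
\bar E=\int_0^1E_s\,ds,\qquad\chi_s=\epsilon^{i+1}\int_0^s(E_{s'}-\bar E)\,ds'.
$$

Let $\phi_s^u$ be the flow at time $u$ of the autonomous Hamiltonian $\chi_s$. The change of variables $\phi^1_s$ is the identity at $s=0$ and $s=1$, so it does not alter $\Psi$. It transforms the Hamiltonian into

$$
\epsilon(G+\epsilon^iE_s)\circ\phi_s^1-\int_0^1(\partial_s\chi_s)\circ\phi_s^u\,du=\epsilon(G+\epsilon^i\bar E)+O(\epsilon^{i+2}).
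$$

The remainder estimate holds in every $C^l$, because $\phi^u_s-\mathrm{id}=O(\epsilon^{i+1})$ in every $C^l$. No derivative of $E_s$ in $s$ is used. This completes the induction.

*Step 3: confinement.* For $i\ge1$, the resulting function $G$ satisfies

$$
|G\circ\Psi-G|\le C_i\epsilon^{i+1},\qquad G=\tfrac12|p|^2+O_i(\epsilon+r^{-2})\quad(|p|\le3).
$$

For large $V_0$, it follows that $|p|\le2$ at the ends of the first $c_i\epsilon^{-i-1}$ periods. Within one period $p$ moves by $O(\epsilon)$, so the cutoff is never encountered.

These periods last for a time at least $c_i\epsilon^{-i-1}/V$. This exceeds $V^M$ if we choose first $i$ and then $V_0$ large. During that time $|w_k-w_0|\le4r\le CV$, which proves (3.2). □

From now on fix $\delta\in(0,1)$, put

$$
R=\nu^{-\delta},
$$

and let $\nu$ be sufficiently small in terms of $\delta$. **The constants $c,C$ below do not depend on $\delta$.** Lemma 3.2, with exponent $\delta/5$, gives

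$$
\langle v_k-v_0\rangle\le\sqrt R\quad\text{for every flight with }kh\le\nu^{-2}.\tag{3.3}
$$

### 3.2 Regularity of the Transition Kernel

We first obtain a density using only collisions at their typical spacing.

**LEMMA 3.3** *There is $k_1\le C/\lambda$ such that, for every $x\in\bar\Gamma$, we have $\bar Q^{k_1}(x,\cdot)\ge c\rho$ for some probability density $\rho\le e^{C/\nu}$ supported in $B_{C\sqrt R}$.*

PROOF: Let $L$ be the least multiple of $2\ell$ with $\lambda L\ge1$. Divide the first $k_1=(N+2n)L$ steps into epochs of length $L$.

With probability at least $c$, each epoch contains exactly one collision, and the first $N$ collisions involve particles $1,\dots,N$. Condition on this event. In each of the last $2n$ epochs, the collision step $s\in\{1,\dots,L\}$ and the particle $i$ are uniform and independent of the past.

Let $\xi$ be the vector of resampled velocities. Let $D$ be the derivative of the current lifted state with respect to $\xi$, with collision times and labels held fixed. We claim that, for $0\le j\le2n$, the following holds at the end of epoch $N+j$ with probability at least $c$:

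$(*)_j$ All resampled velocities so far have modulus at most $1$, and there is a $j$-dimensional subspace $\mathcal V\subset\mathbb R^{2n}$ whose unit vectors all have preimages under $D$ of norm at most $e^{C_j/\nu}$.

The case $j=0$ is clear. Suppose that $(*)_j$ holds with $j<2n$, and put $\mathcal V_s=DT^s\mathcal V$ along the subsequent flight. Let $\mathcal E_i\subset\mathbb R^{2n}$ be the space of velocity directions of particle $i$. Call $(s,i)$ *good* if $\mathcal E_i$ contains a unit vector at distance at least $c$ from $\mathcal V_s$.

Take a unit covector $\zeta=(\zeta_q,\zeta_v)$ annihilating $\mathcal V_{s+\ell}$. Its pullback $\zeta'$ under $T^\ell$ annihilates $\mathcal V_s$ and has bounded norm. By Lemma 3.1,

$$
|\zeta'_v|\ge\tfrac t2|\zeta_q|-C|\zeta_v|.
$$

So $|\zeta_v|$ or $|\zeta_v'|$ is bounded below, and one of the steps $s$, $s+\ell$ is good for some particle. The next collision is therefore good with probability at least $1/(2N)$.

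At a good collision, let $e\in\mathcal E_i$ be the corresponding unit vector. A unit vector of $\mathcal V_s\oplus\mathbb Re$ has the form $z+\theta e$, with $z\in\mathcal V_s$ and $|z|+|\theta|\le C$. Varying the earlier resampled velocities produces $z$ just before the collision, at a cost $e^{C/\nu}$ by (3.1). The collision deletes the $\mathcal E_i$-component of $z$. Varying the new velocity restores this component and adds $\theta e$, at bounded cost.

The rest of the epoch costs another factor $e^{C/\nu}$, and the new velocity has modulus at most $1$ with probability at least $c$. This proves $(*)_{j+1}$ with conditional probability at least $c$, and hence the claim.

On the event $(*)_{2n}$, the least of the $2n$ singular values of $D$ is at least $\sigma=e^{-C/\nu}$. Fix the collision times and labels. By (3.1), the endpoint map has first and second derivatives in $\xi$ bounded by $e^{C/\nu}$. We can therefore cover the relevant bounded set of $\xi$ by at most $e^{C/\nu}$ balls, centered in that set, on each of which $D$ varies by at most $\sigma/2$ and the image has diameter less than $1$.

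Slice each ball parallel to the orthogonal complement of $\ker D$ at its center. On each slice, the endpoint map into $\bar\Gamma$ is injective with Jacobian at least $(\sigma/2)^{2n}$. Integrate over the slices, sum over the balls, and average over times and labels. The law of the endpoint on the event $(*)_{2n}$ then has density at most $e^{C/\nu}$.

On this event every particle has received a velocity of modulus at most $1$, and there are boundedly many flights. The assertion about the support follows from (3.3). □

Next we reduce the bound $e^{C/\nu}$ to a small power of $1/\nu$.

**LEMMA 3.4** *There is $k_2\le C\lambda^{-1}|\log\nu|$ such that, for every $x\in\bar\Gamma$, we have $\bar Q^{k_2}(x,\cdot)\ge c\rho_x$ for some probability density $\rho_x\le R^C\mathbf 1_{B_R}$.*

PROOF: For a bounded probability density $\rho$ on $\bar\Gamma$, put

$$
S(\rho)=\int\rho\log\rho,\qquad\Lambda(\rho)=\int\rho\log(2+\langle v\rangle).
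$$

Let $\mathcal D$ denote relative entropy. Both $S$ and $\mathcal D$ are invariant under $T$.

Let $\gamma$ be the product of $d$ standard Cauchy densities, periodized modulo $h^{-1}\mathbb Z^d$. Then $c(2+\langle v\rangle)^{-2d}\le\gamma(v_i)\le C$. Let $\mathcal B_i$ resample $v_i$ from $\gamma$, and define

$$
\mathcal B=\mathcal B_1\cdots\mathcal B_N,\qquad\mathcal I_i(\rho)=\mathcal D(\rho\,\|\,\rho\mathcal B_i),\qquad\mathcal I=\sum_i\mathcal I_i.
$$

*Step 1: two times control the entropy.* For any law $\omega$, the chain rule gives

$$
\mathcal D(\rho\,\|\,\omega\mathcal B_i)=\mathcal I_i(\rho)+\mathcal D(\rho\mathcal B_i\,\|\,\omega\mathcal B_i)\le\mathcal I_i(\rho)+\mathcal D(\rho\,\|\,\omega).
$$

Applying this $2N$ times yields

$$
\mathcal D(\rho T^\ell\,\|\,\rho\mathcal BT^\ell\mathcal B)\le\mathcal I(\rho T^\ell)+\mathcal I(\rho).
$$

By Lemma 3.1, the position marginal of $\rho\mathcal BT^\ell$ has density at most $C\sum_{m\in\mathbb Z^n}\prod_j(1+m_j^2)^{-1}\le C$. Hence $\rho\mathcal BT^\ell\mathcal B\le C$, and

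$$
S(\rho)\le\mathcal I(\rho)+\mathcal I(\rho T^\ell)+C.\tag{3.4}
$$

*Step 2: contraction.* Let $\rho^{(i)}$ be the marginal obtained by integrating out $v_i$. Then

$$
\mathcal I_i(\rho)=S(\rho)-S(\rho^{(i)})-\int\rho\log\gamma(v_i).
$$

Since the periodized Gaussian is bounded, $S(\rho\mathcal A_i)\le S(\rho^{(i)})+C$. Thus

$$
S(\rho\mathcal A_i)\le S(\rho)-\mathcal I_i(\rho)+C\Lambda(\rho).\tag{3.5}
$$

By convexity, one step of $\bar Q$ therefore raises $S$ by at most $C\lambda\Lambda$.

Decompose $2\ell$ steps according to the first collision:

$$
\rho\bar Q^{2\ell}=(1-\lambda)^{2\ell}\rho T^{2\ell}+\sum_{s=1}^{2\ell}\sum_{i=1}^N\frac\lambda N(1-\lambda)^{s-1}\rho T^s\mathcal A_i\bar Q^{2\ell-s}.
$$

The force is bounded and $2\ell\lambda\le\frac12$, so all intermediate laws have $\Lambda\le C\Lambda(\rho)$. By (3.5), the law indexed by $(s,i)$ has entropy at most $S(\rho)-\mathcal I_i(\rho T^s)+C\Lambda(\rho)$. Its weight is at least $\lambda/(2N)$.

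Use convexity, and apply (3.4) to the pairs $(s,s+\ell)$. With $\kappa=\lambda\ell/(2N)$, we obtain

$$
S(\rho\bar Q^{2\ell})\le(1-\kappa)S(\rho)+C\kappa\Lambda(\rho).\tag{3.6}
$$

*Step 3: iteration.* Start from the density of Lemma 3.3, for which $S\le C/\nu$. Apply (3.6) a total of $\lceil2\kappa^{-1}|\log\nu|\rceil$ times. The expected number of collisions is at most $C|\log\nu|$, so (3.3) gives

$$
\mathbf E\langle v\rangle\le C\sqrt R\,|\log\nu|\le R/4
$$

throughout. Thus $\Lambda\le\log(2+R)$, and the final density $\rho$ satisfies $S(\rho)\le C\log R$.

The function $\gamma_N=\prod_i\gamma(v_i)$ is a probability density on $\bar\Gamma$, and $\log^+(1/\rho)\le\log^+(1/\gamma_N)+\gamma_N/\rho$. Hence also $\int\rho\log^+\rho\le C\log R$. By Markov's inequality, at least half the mass of $\rho$ lies in $B_R\cap\{\rho\le R^C\}$, for a larger $C$. Restrict $\rho$ to this set and normalize. □

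### 3.3 Ergodicity of the Velocity Verlet Andersen Process

The following estimate will let us insert extra collisions without paying a factor $\nu$ for each. Put $K=\lceil\lambda^{-1}|\log\nu|\rceil$, so that $K\ge\ell$.

**LEMMA 3.5** *Let $\varphi:\bar\Gamma\to[0,1]$ be measurable, and put $u_k=\nu+\bar Q^k\varphi$ and $r_k=\mathcal Au_k/u_k$. Then*

$$
\frac1K\sum_{k<2K}\int_{B_{2R}}r_k\le CR^n.
$$

PROOF: Let $\Omega_k=T^{-k}B_{3R}$. These sets have equal volume, at most $CR^n$. By (3.3), they contain $B_{2R}$ for $k\le2K$.

Volume preservation and (1.1) give

$$
\int_{\Omega_{k+1}}\log u_{k+1}-\int_{\Omega_k}\log u_k=\int_{\Omega_k}\log(1-\lambda+\lambda r_k).
$$

Since $\nu\le u_k\le2$, we have $\lambda r_k\le2h\le1$. Therefore

$$
\log(1-\lambda+\lambda r_k)\ge\log(1-\lambda)+\log(1+\lambda r_k)\ge-2\lambda+\tfrac12\lambda r_k.
$$

Summing over $k$, we get

$$
\frac\lambda2\sum_{k<2K}\int_{\Omega_k}r_k\le CR^n\big(4\lambda K+\log(2/\nu)\big)\le C\lambda KR^n.\qquad\square
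$$

**THEOREM 3.6** *Let $d,N\ge1$, $\beta>0$ and $\Phi\in C^\infty(\mathbb D)$. There is $h_0>0$ with the following property. For every $\eta>0$ there is $\nu_\eta>0$ such that the velocity Verlet Andersen process satisfies*

$$
\frac1{4\nu}\le t_{\rm mix}\le\nu^{-1-\eta}\qquad\text{for all }0<h\le h_0,\ \ 0<\nu\le\nu_\eta.
$$

PROOF: Distinct states have distinct images under $T^k$, and a collision occurs in $k$ steps with probability at most $k\lambda$. Hence $\Delta(k)\ge1-2k\lambda$, which gives the lower bound. We prove the upper bound in three steps.

*Step 1: an auxiliary path.* Fix $x\in\bar\Gamma$, and let $X_0$ have the density $\rho_x$ of Lemma 3.4. Replace the velocities of particles $1,\dots,N$, one at a time, by independent uniform samples from $[-b_0,b_0]^d$. Call the resulting states $X_1,\dots,X_N$. Put $X_{N+1}=T^\ell X_N$, and repeat the $N$ replacements to obtain $X_{N+2},\dots,X_{2N+1}$.

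By Lemma 3.1, we can fix $b_0$ so large that the position of $X_{N+1}$ has density at least $c_0>0$ on $\mathbb D$. Take $h_0<\min\{t_0/2,1/(2b_0)\}$. Then

$$
\operatorname{Law}(X_{2N+1})\ge c_0\,\omega,\tag{3.7}
$$

where $\omega$ is uniform on $\mathbb D\times[-b_0,b_0]^n$ and does not depend on $x$.

All the $X_j$ lie in $B_{2R}$. Each replacement multiplies the supremum of the density by at most $CR^d$. So there is a constant $C_1$ such that every $X_j$ has density at most $R^{C_1}$.

*Step 2: contraction on $\bar\Gamma$.* Let $0\le\varphi\le1$. By Lemma 3.5, there is a single $k<K$ for which

$$
\int_{B_{2R}}(r_k+r_{k+\ell})\le CR^n
$$

holds for both $\varphi$ and $1-\varphi$. Exchanging these two functions if necessary, we may assume $\int u_k\,d\omega\ge\frac12$. Neither choice depends on $x$.

Put $\Theta=R^{C_1+n+1}$ and $\mathcal G=\{r_k+r_{k+\ell}\le\Theta\}$. By Markov's inequality and Step 1, the event $\mathcal F$ that all $X_j$ belong to $\mathcal G$ has probability at least $1-C/R$.

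On $\mathcal G$, both $u=u_k$ and $u=u_{k+\ell}$ satisfy $u\ge(N\Theta)^{-1}\mathcal A_iu$ for every $i$. The Gaussian law dominates a constant multiple of the uniform law on $[-b_0,b_0]^d$. Also,

$$
u_{k+\ell}\ge(1-\lambda)^\ell\,u_k\circ T^\ell\ge\tfrac12u_k\circ T^\ell.
$$

Apply these inequalities successively along the auxiliary path, and then use (3.7):

$$
\mathbf E\,u_{k+\ell}(X_0)\ge c\,\Theta^{-2N}\,\mathbf E\big[u_k(X_{2N+1});\mathcal F\big]\ge c\,\Theta^{-2N}\Big(\frac{c_0}2-\frac CR\Big).
$$

By Lemma 3.4, there is consequently a constant $C_2$, independent of $\delta$, such that

$$
\nu+\bar Q^{k_2+k+\ell}\varphi(x)\ge R^{-C_2}=\nu^{C_2\delta}\qquad\text{for every }x.
$$

Choose $\delta$ with $C_2\delta<\min(1,\eta)$, and put $k_3=k_2+2K$. A Markov kernel does not decrease the infimum of a function, so $\inf\bar Q^{k_3}\varphi\ge\frac12\nu^{C_2\delta}$ for small $\nu$.

Exchanging $\varphi$ and $1-\varphi$ does not change the oscillation of $\bar Q^{k_3}\varphi$. Writing $\bar\Delta$ for the analogue of $\Delta$ on $\bar\Gamma$, we have shown that

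$$
\bar\Delta(k_3)\le1-\tfrac12\nu^{C_2\delta},\qquad k_3h\le C\nu^{-1}|\log\nu|.\tag{3.8}
$$

*Step 3: return to $\Gamma$.* Suppose two states have the same projection to $\bar\Gamma$, and give them the same collisions. Their positions remain equal and their velocity differences are constant during flights. They coincide once every particle has collided. Hence

$$
\Delta(k+j)\le\bar\Delta(k)+N(1-\lambda/N)^j.
$$

With (3.8) and submultiplicativity, this gives $t_{\rm mix}\le C\nu^{-1-C_2\delta}|\log\nu|$. For small $\nu$, the right side is at most $\nu^{-1-\eta}$. □

## 4 Error Analysis

E and Li bound $\|\mu-\mu_G\|_{TV}$ by $C\nu^{-2N}h|\log h|$ for forward Euler and by $C\nu^{-2N}h^2|\log h|$ for Verlet [6, Theorems 3.19 and 4.8]. For Verlet, Theorem 3.6 removes almost all of the dependence on $\nu$, provided $\nu$ is at least some fixed power of $h$.

**COROLLARY 4.1** *Let $\Phi\in C^\infty(\mathbb D)$, $\eta>0$ and $M\in\mathbb N$. For sufficiently small $h$ and $\nu$, the velocity Verlet Andersen process satisfies*

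$$
\|\mu-\mu_G\|_{TV}\le C_M\,\nu^{-\eta}\big(h^2+h^M/\nu\big).
$$

PROOF: We use the truncated modified Hamiltonian of the Verlet scheme [9, Chapters III and IX]. It is a finite sum $\tilde H=H+h^2H_2+h^4H_4+\cdots$ such that $\tilde H\circ T-\tilde H=O(h^{M+1})$ at each point. Its coefficients are combinations of iterated Poisson brackets of $|v|^2/2$ and $\Phi$, and so are polynomials in $v$. Taylor's formula in $h$ therefore gives

$$
|\tilde H\circ T-\tilde H|\le C_Mh^{M+1}(1+|v|)^{C_M}.
$$

Let $\tilde\mu$ be the probability measure with density proportional to $e^{-\beta\tilde H}\mathbf 1_{\{|v|\le|\log h|\}}$. The cutoff contributes errors smaller than every power of $h$. Since $T$ preserves volume,

$$
\|\tilde\mu-\mu_G\|_{TV}\le C_Mh^2,\qquad\|\tilde\mu T-\tilde\mu\|_{TV}\le C_Mh^{M+1}.
$$

As $\mu_G\mathcal A=\mu_G$, it follows that $\|\tilde\mu Q-\tilde\mu\|_{TV}\le C_M(h^{M+1}+\nu h^3)$. Now write $\mu-\tilde\mu=\sum_{k\ge0}(\tilde\mu Q-\tilde\mu)Q^k$, and apply (1.2) and Theorem 3.6. □

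For forward Euler, numerical heating rules out a comparable estimate.

**PROPOSITION 4.2** *Let $\Phi\in C^\infty(\mathbb D)$ be nonconstant. For sufficiently small $h$ and all $0<\nu\le1$, the forward Euler Andersen process satisfies*

$$
\|\mu-\mu_G\|_{TV}\ge\frac{ch}{h+\nu}.
$$

PROOF: Let $\varphi=e^{-\beta H}$. Uniformly on $\Gamma$,

$$
\varphi\circ T-\varphi=-\tfrac12\beta h^2\varphi\,\big(v\cdot\nabla^2\Phi\,v+|F|^2\big)+O(h^3).
$$

After an integration by parts, the integral of this function against $\mu_G$ is $-\beta h^2\int\varphi|F|^2d\mu_G+O(h^3)$.

The remaining term of $Q\varphi-\varphi$ is $\lambda(\mathcal A\varphi-\varphi)\circ T$. Its integral is $O(\lambda h^2)$, because $\|\mu_GT-\mu_G\|_{TV}\le Ch^2$ by [6, Lemma 3.17]. Thus

$$
\Big|\int(Q\varphi-\varphi)\,d\mu_G\Big|\ge ch^2.
$$

On the other hand, $\int(Q\varphi-\varphi)\,d\mu=0$ and $\|Q\varphi-\varphi\|_\infty\le Ch(h+\nu)$. The result follows. □

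## 5 Concluding Remarks

Let $\alpha_*$ be the infimum of the exponents that are admissible for every smooth potential. For $N\ge2$, Theorems 2.4 and 3.6, together with [6], give

$$
\alpha_*(\text{Verlet})=1,\qquad N\le\alpha_*(\text{Euler})\le2N,\qquad\alpha_*(\text{Heun})\ge N.
$$

The growth of the exponent with $N$ in [6] is therefore unavoidable for forward Euler and removable for Verlet. Heun's scheme shows that second-order accuracy does not explain the difference. The proof for Verlet uses the symplectic structure in Lemma 3.2 and volume preservation in Lemmas 3.4 and 3.5.

Several questions remain. We have not determined $\alpha_*$ for forward Euler, and we do not know whether the exponent $1$ itself is always admissible for Verlet. The potential (2.1) is an $N$-body interaction, and we have no corresponding example with pair forces. Finally, the exponent $N$ in Theorem 2.4 is obtained by letting $h$ tend to zero with $\nu$, although only logarithmically. The theorem does not assert this exponent for a fixed time step.

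## Bibliography

[1] Andersen, H. C. Molecular dynamics simulations at constant pressure and/or temperature. *J. Chem. Phys.* **72** (1980), 2384–2393.

[2] Bakhtin, Y.; Hurth, T. Invariant densities for dynamical systems with random switching. *Nonlinearity* **25** (2012), 2937–2952.

[3] Benaïm, M.; Le Borgne, S.; Malrieu, F.; Zitt, P.-A. Qualitative properties of certain piecewise deterministic Markov processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **51** (2015), 1040–1075.

[4] Bou-Rabee, N. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

[5] Bou-Rabee, N.; Eberle, A. Couplings for Andersen dynamics. arXiv:2009.14239, 2020.

[6] E, W.; Li, D. The Andersen thermostat in molecular dynamics. *Comm. Pure Appl. Math.* **61** (2008), 96–136.

[7] Gao, L.; Junge, M.; LaRacuente, N.; Li, H. Complete order and relative entropy decay rates. arXiv:2209.11684, 2022.

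[8] Grønbech Jensen, L. F.; Grønbech-Jensen, N. The effects of intrinsic dynamical ghost modes in discrete-time Langevin simulations. arXiv:1902.02338, 2019.

[9] Hairer, E.; Lubich, C.; Wanner, G. *Geometric numerical integration*. 2nd ed. Springer, Berlin, 2006.

[10] Leimkuhler, B.; Matthews, C.; Stoltz, G. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.* **36** (2016), 13–79.

[11] Li, D. On the rate of convergence to equilibrium of the Andersen thermostat in molecular dynamics. *J. Stat. Phys.* **129** (2007), 265–287.

[12] Lochak, P. Canonical perturbation theory via simultaneous approximation. *Russian Math. Surveys* **47** (1992), no. 6, 57–133.

[13] Nash, J. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80** (1958), 931–954.

[14] Stuart, A. M.; Humphries, A. R. *Dynamical systems and numerical analysis*. Cambridge University Press, Cambridge, 1996.
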